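\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Pivotal recovery under the noiseless recovery condition]{Pivotal Recovery by Penalized Euclidean Distance under the Noiseless Recovery Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A signal recovery theorem is proved for linear regression with Gaussian noise of unknown standard deviation. The estimator minimizes a penalized Euclidean distance to a pilot fit, and a test sets the amount of penalization. For every design and every norm used as the penalty, with high probability the norm of the estimate does not exceed that of the true coefficients. If some pilot predicts better than the raw data, the estimate also keeps that pilot's prediction error, up to a factor three and a remainder. Hence the restricted eigenvalue conditions of pivotal recovery can be replaced by a condition which, for the $\ell_1$ penalty, is equivalent to exact recovery from noiseless data. This strengthens the theorem of Vasiliu, Dey and Dryden and the later bounds for the Square Root Lasso and Square Root Slope. For equicorrelated designs the gain is an unbounded factor.
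\end{abstract}

\keywords{Descent cone; Euclidean distance; Grouping; Pivotal recovery; Sparsity.}
\maketitle

\section{Introduction}
We consider the recovery of a vector of $p$ regression coefficients, $s$ of them non-zero, from $n$ observations. The number $p$ may greatly exceed $n$, the predictors may be strongly correlated, and neither $s$ nor the noise standard deviation $\sigma$ is known. A method which does not need $\sigma$ is called pivotal.

The Lasso \citep{T96} and the Elastic Net \citep{ZH05} have penalty levels that depend on $\sigma$. Pivotal methods include the Square Root Lasso \citep{BCW11}, the Square Root Slope \citep{SG17}, and the Penalized Euclidean Distance (PED) estimator of \citet{VDD14}. The main theorem of the last paper asserts an error of order $\sigma\{s\log(2p/\alpha)\}^{1/2}$ with probability $1-\alpha$, for predictors of unit length, under two restricted eigenvalue conditions. The best fixed design bounds that we know are those of \citet{D18}, who builds on \citet{BLT18}. If a weighted restricted eigenvalue $\kappa'$ is positive and $s\log(ep/s)\le c\kappa'^2n$, then the Square Root Slope has coefficient error of order
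\begin{equation}\label{known}
\sigma\sqrt{s\log(ep/s)}\,/\,\kappa'^2 .
\end{equation}
Random designs with heavy-tailed noise are treated by \citet{MNW22}.

These eigenvalues are taken over cones wider than noiseless recovery requires. The exact cone is the descent cone of the penalty at the true vector \citep{CRPW12}. It can be used, without paying for the full length of the noise vector, when the norm of the true vector is known \citep{OTH13}, but constrained least squares is sensitive to errors in that norm \citep{C14}. \citet{L15} estimates the norm from specially designed measurements. Data-driven methods for general designs, such as those of \citet{BGH14}, \citet{C15} and, for known $\sigma$, \citet{BZ21}, control prediction error, which does not by itself control the coefficients.

Our method turns prediction into recovery. From any list of pilot fits it produces an estimate whose error lies in the exact descent cone and whose prediction error is comparable to that of the best pilot. It needs no knowledge of $\sigma$, $s$, the true norm or any eigenvalue. Using convex programs only, we obtain (\ref{known}) with $\kappa'$ replaced by the eigenvalue on the descent cone and with leading constant arbitrarily near $\sqrt2$. When the predictors crowd around a subspace the rate itself improves. The grouping effect of PED is retained. The estimator is not the original PED minimizer, and we show that some change is unavoidable.

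\section{Penalized Euclidean distance}
\subsection{Notation}
Let $X$ be an $n\times p$ matrix with columns $X_j$, and let
\[
Y=\mu+\sigma\epsilon,\qquad \mu=X\beta^*,\qquad \epsilon\sim N(0,I_n),\qquad\sigma>0 .
\]
The support of $\beta^*$ is $S$, with $|S|=s$. We write $\|\cdot\|$ for the Euclidean norm and $\Pi_D$ for the projection onto a closed convex set $D$. For a norm $h$ on $\mathbb R^p$ put
\begin{equation}\label{kappa}
\kappa=\inf\left\{\frac{\|Xu\|}{\|u\|}:\ u\ne0,\ h(\beta^*+u)\le h(\beta^*)\right\},
\end{equation}
with $\kappa=1$ if $\beta^*=0$. The vectors $u$ in (\ref{kappa}) generate the descent cone. For $h=\|\cdot\|_1$ this cone is polyhedral, hence closed. In that case $\kappa>0$ if and only if $\beta^*$ is the unique minimizer of $\|\beta\|_1$ subject to $X\beta=\mu$.

\subsection{The objective function and its paths}
The objective function of \citet{VDD14} is
\begin{equation}\label{ped}
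\|Y-X\beta\|+\lambda P(\beta),\qquad P(\beta)=\sqrt{\|\beta\|_1\|\beta\|}.
\end{equation}
We shall study it through the norms
\[
h_q(\beta)=\|\beta\|_1+q\|\beta\|,\qquad q\ge0 .
\]
For any norm $h$ let $K_t=\{X\beta:h(\beta)\le t\}$. The \emph{path} of $y\in\mathbb R^n$ is the set $\{\Pi_{K_t}y:t\ge0\}$. It contains the fit of every minimizer of $\|y-X\beta\|+\lambda h(\beta)$, $\lambda\ge0$. For a finite set $\cH$ of norms, let $\cE_\cH$ be the distance from $\mu$ to the union of the corresponding paths of $Y$. This is the prediction error of the best norm and tuning, chosen with hindsight.

\subsection{Calibration on the unit hypersphere}\label{method}
Fix a norm $h$, a level $0<\alpha<1$ and an accuracy parameter $0<\eta\le1/4$. Fix also \emph{pilots} $f_1,\dots,f_M$. These are arbitrary measurable maps taking a response $y$ and a scale $\omega>0$ to a point $f_i(y,\omega)$ in the column space of $X$. Put
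\[
L=\log(2nM/\alpha),\qquad b=10\sqrt L,\qquad \delta=b/\sqrt n ,
\]
and assume throughout that $\delta\le\eta/2$. Draw $g\sim N(0,I_n)$ independently of $Y$ and write $Y_\omega=Y+\omega g$. The estimator is defined in four steps.

\begin{enumerate}
\item For $\omega>0$ let $F_i=f_i(Y_\omega,\omega)$, let $v_i$ be the unit vector along $Y_\omega-F_i$ (zero if $Y_\omega=F_i$), and let $c(\omega)=\max_i\ip{g}{v_i}/\sqrt n$. Start from the least power of two not below $\|Y\|/\sqrt n$ and halve $\omega$ until $c(\omega)\le\eta$. Keep this $\omega$ and set $\hat\sigma=\omega/\{c(\omega)-\delta\}$.
\item Set $Y'=Y_\omega-(\hat\sigma^2/\omega)g$ and $T=b\hat\sigma^2/\omega$. Let $F$ be the $F_i$ nearest to $Y'$.
\item Let $I$ be the segment joining $F$ to $Y_\omega$. For $k=1,\dots,n$ let $t_k$ be the least $t\ge0$ with $\dist(I,K_t)\le k\omega$. If $t_k>0$, write the shortest vector of $I-K_{t_k}$ as $k\omega w_k$, so that $\|w_k\|=1$, and let $H_k=\max_{x\in K_{t_k}}\ip{w_k}{x}$. Accept $k$ if
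\[
t_k=0\qquad\text{or}\qquad \ip{w_k}{Y'}\ge H_k+T .
\]
Let $\hat k$ be the least accepted index and $\hat t=t_{\hat k}$.
\item Let $\hat\beta$ minimize $h(\beta)$ subject to $X\beta=\Pi_{K_{\hat t}}F$.
\end{enumerate}
We set $\hat\beta=0$ if Step 1 does not end, if $c(\omega)\le\delta$, or if no index is accepted. In all other cases convex duality shows that $\hat\beta$ minimizes a penalized Euclidean distance $\|F-X\beta\|+\hat\lambda h(\beta)$ for some $\hat\lambda>0$.

Steps 1 and 2 combine known devices. Adding and subtracting Gaussian noise goes back at least to \citet{N00}; see also \citet{OLT21}. The statistic $\hat\sigma^2$ is a form of randomized generalized cross-validation \citep{G89}, and \citet{TDJ24} observed that a population analogue overestimates the variance. Penalized fitting to a denoised response was proposed by \citet{PBHT08}. The main new ingredient is Step 3. Since $\sigma$ is only bounded from above, the test must separate a whole segment of possible means from $K_t$. It can do so because moving $\mu$ along the noise brings it hardly any closer to a fixed convex set.

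\section{Theoretical Results}
\subsection{Geometric mean penalty and grouping}
Contrary to Lemma 1 of \citet{VDD14}, $P$ is not a norm for large $p$. If $x$ has one entry equal to $1$, and $y$ has $81$ other entries equal to $1/81$, then $P(x+y)\ge\sqrt2>4/3=P(x)+P(y)$. However, $P$ is a minimum of norms, and these norms have the grouping effect of \citet{ZH05}.

\begin{lemma}\label{tangent}
We have $P(\beta)=\min_{1\le q\le\sqrt p}h_q(\beta)/(2\sqrt q)$, and the fit of every local minimizer of (\ref{ped}) lies on the path of $Y$ for one of these $h_q$. If $\lambda,q>0$, every minimizer of $\|y-X\beta\|+\lambda h_q(\beta)$ satisfies
\[
|\beta_i-\beta_j|\le\|\beta\|\,\|X_i-X_j\|/(\lambda q).
\]
\end{lemma}

In particular $\hat\beta$ has the grouping effect when $h=h_q$ with $q>0$.

The set $\Delta^*_{\bar c}$ in Theorem 2 of \citet{VDD14} contains all small non-zero vectors when $\beta^*\neq0$. Their constant $k^*_{\bar c}$ is therefore zero, and the hypotheses cannot hold as written. The next result shows that a different constant or tuning would not restore the conclusion.

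\begin{proposition}\label{fail}
Let $n>p$, $X^TX=I_p$ and $\beta^*=(\sigma p^{1/4},0,\dots,0)^T$. With probability tending to one as $p\to\infty$, every global minimizer $\tilde\beta$ of (\ref{ped}), for every $\lambda\ge0$, has $\|\tilde\beta-\beta^*\|>\sigma p^{1/4}/5$.
\end{proposition}

\subsection{Sparsity Properties}
For a sparse signal the path of $h_q$ contains a good fit. Suppose that every column of $X$ lies within distance $\theta$ of a subspace of dimension $d$. Columns of unit length always allow $\theta=1$, $d=0$, and strong correlation may allow a small $\theta$. For $\kappa>0$ define
\begin{equation}\label{B}
B=\sqrt{s+d}+\min_{1\le k\le p}\left\{\frac{\theta(\sqrt s+q)}{\kappa}+\sqrt k\right\}\sqrt{2\log(3ep/k)} .
\end{equation}

\begin{lemma}\label{width}
Let $h=h_q$. Every $u$ in the descent cone has $\|u_{S^c}\|_1\le(\sqrt s+q)\|u\|$. With probability at least $1-\alpha$,
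\[
\cE_{\{h\}}\le\sigma B+\sigma\sqrt{2\log(1/\alpha)} .
\]
\end{lemma}

\subsection{Oracle Property}
The pilots are applied to data with noise level $\sigma_\omega=(\sigma^2+\omega^2)^{1/2}$. We therefore measure their quality by
\[
\cE=\sup_\omega\ \frac{\sigma}{\sigma_\omega}\min_i\|f_i(Y_\omega,\omega)-\mu\|,
\]
where $\omega$ ranges over the powers of two with $\omega\ge\eta\sigma/4$.

The \emph{path pilots} of $\cH$ are defined as follows. For each norm in $\cH$ and each $k=1,\dots,n^2$, take $\Pi_{K_t}y$ with the least $t$ such that $\|y-\Pi_{K_t}y\|^2\le k\omega^2$, or the least squares fit if there is no such $t$. Thus $M=n^2|\cH|$. For these pilots $\cE$ is controlled by the best error on the original data.

\begin{lemma}\label{pilots}
For the path pilots of $\cH$ we have $\cE\le\cE_\cH+12\sigma\sqrt L$ with probability at least $1-\alpha$.
\end{lemma}

The main result holds for every design, norm and list of pilots.

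\begin{theorem}[Signal Recovery]\label{main}
For every $\beta^*$ and $\sigma$, the following hold together with probability at least $1-\alpha$.
\begin{enumerate}
\item[(i)] $h(\hat\beta)\le h(\beta^*)$.
\item[(ii)] Let $0<\rho<1$. There is a constant $C$, depending only on $\rho$, such that if $4\eta\le\sqrt{1-\rho^2}$, $CL\le\eta^2n$ and $\cE\le\rho\sigma\sqrt n$, then
\begin{equation}\label{bound}
\kappa\|\hat\beta-\beta^*\|\le\|X(\hat\beta-\beta^*)\|\le3\cE+CR,
\end{equation}
where
\[
R=\Bigl(\eta^2+\frac{\cE}{\sigma\sqrt n}\Bigr)\cE+\frac{\sigma\sqrt L}{\eta}.
\]
\item[(iii)] For the path pilots of $\{h\}$, the factor $3$ in (\ref{bound}) can be replaced by $1$.
\end{enumerate}
\end{theorem}

Part (i) makes $h(\hat\beta)$ a lower confidence bound for $h(\beta^*)$, with no condition on the signal or the pilots. It also means that the same estimator satisfies (\ref{bound}) in any other norm on the coefficients, if that norm replaces $\|u\|$ in (\ref{kappa}).

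Neither $\kappa>0$ nor $\rho<1$ can be dropped. If $h=\|\cdot\|_1$ and $\kappa=0$, another vector of no larger norm gives the same distribution of $Y$. Next let $X=I_n$ and draw $\beta^*$ from $N(0,(1-\sigma^2)I_n)$. The data are distributed as pure noise, so an estimator satisfying (i) returns zero with probability at least $1-\alpha$. For small $\sigma$ its error is then near $\sqrt n$, although the pilot $f(y,\omega)=y$ has $\cE=(1+o_p(1))\sigma\sqrt n$.

In the corollaries $C$ is an absolute constant, $\eta\le1/5$ and $CL\le\eta^2n$. The first converts the best prediction of the original method into recovery of the coefficients. Let $\cE_{PED}$ be the infimum of $\|X\tilde\beta-\mu\|$ over all $\lambda\ge0$ and all local minimizers $\tilde\beta$ of (\ref{ped}).

\begin{corollary}\label{corped}
Let $0<\gamma\le1$, and use the path pilots of the norms $h_q$ with $q=(1+\gamma)^j\in[1,\sqrt p]$, $j=0,1,\dots$. For any norm $h$, with probability at least $1-2\alpha$, if $\cE_{PED}+\sqrt\gamma\|Y\|\le\sigma\sqrt n/4$ then
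\[
\kappa\|\hat\beta-\beta^*\|\le C\bigl(\cE_{PED}+\sqrt\gamma\|Y\|+\sigma\sqrt L/\eta\bigr).
\]
\end{corollary}

Here $M\le n^2(1+\gamma^{-1}\log p)$, so a fine mesh $\gamma$ costs only a logarithm. The second corollary gives explicit rates.

\begin{corollary}\label{rates}
Let $s\ge1$. Each of the following holds with probability at least $1-3\alpha$.
\begin{enumerate}
\item[(a)] Take $h=h_q$ with its own path pilots. If $B\le\sqrt n/4$, then
\[
\kappa\|\hat\beta-\beta^*\|\le\|X(\hat\beta-\beta^*)\|\le\Bigl(1+C\eta^2+\frac{CB}{\sqrt n}\Bigr)\sigma B+\frac{C\sigma}{\eta}\sqrt{\log(n/\alpha)} .
\]
\item[(b)] Take any $h$ and $\eta=1/5$, with the best subset least squares fits of sizes $1,\dots,\min(n,p)$ as pilots. If $Cs\log(ep/s)\le n$, then
\[
\kappa\|\hat\beta-\beta^*\|\le\|X(\hat\beta-\beta^*)\|\le C\sigma\sqrt{s\log(ep/s)+\log(n/\alpha)} .
\]
\end{enumerate}
\end{corollary}

To compare with \citet{D18}, take columns of unit length, $q\le1$, $n\le p$ and fixed $\alpha$. With $k=s$, $\theta=1$ and $d=0$, part (a) gives (\ref{known}) with $\kappa$ in place of $\kappa'$. The descent cone lies in the cone defining $\kappa'$, by Lemma \ref{width}, so $\kappa\ge\kappa'$. The difference can be decisive: duplicating one inactive column makes $\kappa'$ zero, while for $q=0$ a positive $\kappa$ stays positive. Lemma \ref{width} also gives $\|\hat\beta-\beta^*\|_1\le3\sqrt s\|\hat\beta-\beta^*\|$, whereas Derumigny gives no $\ell_1$ bound for the Square Root Slope. Part (b) removes one power of $\kappa$ from the error and removes $\kappa$ from the sample size condition, at the cost of an exhaustive search.

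Suppose further that $s\to\infty$, $p/s\to\infty$ and $s\log(p/s)=o(\kappa^2n)$. Choosing $k=\lceil s/\log(p/s)\rceil$ in (\ref{B}) gives
\[
\|\hat\beta-\beta^*\|\le\{1+C\eta^2+o(1)\}\,\sigma\sqrt{2s\log(p/s)}\,/\,\kappa^2 .
\]
For orthonormal designs $\sigma\sqrt{2s\log(p/s)}$ is the exact asymptotic minimax error \citep{DJHS92}.

\section{Numerical Implementation}
With path pilots every step is a convex program. For example,
\[
t_k=\min\{h(\beta):\ \|(1-x)F+xY_\omega-X\beta\|\le k\omega,\ 0\le x\le1\},
\]
which is a second-order cone program for $h=h_q$. On the event of Theorem \ref{main}, Step 1 visits at most $4+\log_2\{\|Y\|/(\eta\sigma\sqrt n)\}$ scales, with $M$ fits at each. Steps 3 and 4 need $O(n)$ further programs.

The theory assumes exact solutions and Gaussian noise. Unlike the Square Root Slope, the estimator is randomized and takes $\alpha$ as an input. The constants have not been optimized, and we report no simulations.

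\section{Applications}
In both examples $\alpha$ is fixed and we use the path pilots of $\{h\}$.

\subsection{Equicorrelated designs}
The first example shows a gain in the actual error, and not only in its upper bound.

\begin{proposition}\label{equi}
Let $n=2p$ and $X^TX=(1-\tau^2)\mathbf 1\mathbf 1^T+\tau^2I_p$, where $0<\tau\le1$. Let $s$ be even, with $2\le s\le p/C$, and let $p\to\infty$. For $h=h_q$, $q\le1$ and $\eta=1/5$, with probability at least $1-3\alpha$,
\[
\|\hat\beta-\beta^*\|\le C\sigma\sqrt{s\log(ep/s)}\,/\,\tau .
\]
In contrast, let $\tilde\beta$ minimize $\|Y-X\beta\|+\sum_j\lambda_j|\beta|_{(j)}$, where the weights and the $|\beta|_{(j)}$ are in non-increasing order. For some $s$-sparse $\beta^*$, with probability at least $1/2-o(1)$,
\[
\|\tilde\beta-\beta^*\|\ge\sigma\lambda_s\sqrt{ns}\,/\,(2\tau^2).
\]
\end{proposition}

Derumigny's tunings of the Square Root Lasso and Slope have $\lambda_s\ge\{\log(2p/s)/n\}^{1/2}$. They therefore lose a factor of order $1/\tau$. Our rate is minimax for this design, since restricting to $\beta_{2i}=-\beta_{2i-1}$ gives an orthogonal model with noise level $\sigma/\tau$.

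\subsection{Gaussian designs}
Let $\beta^*\ne0$ and $w=E\sup_u\ip{z}{u}$, where $z\sim N(0,I_p)$ and $u$ ranges over the unit vectors of the descent cone. Noiseless recovery from a Gaussian design has its phase transition at $n\approx w^2$ \citep{ALMT14}. Pivotal recovery reaches the same threshold, for every norm.

\begin{proposition}\label{gauss}
Let $X$ have independent $N(0,1/n)$ entries, independent of $\epsilon$ and $g$. Suppose that $w\le(1-\gamma)\sqrt n$ for a fixed $\gamma>0$, and fix $\eta$ small enough in terms of $\gamma$. For large $n$, with probability at least $1-3\alpha$,
\[
\|\hat\beta-\beta^*\|\le C_{\gamma,\eta}\,\sigma\bigl\{w+\sqrt{\log(n/\alpha)}\bigr\}.
\]
\end{proposition}

\section*{Appendix A: Proofs}
We use two standard facts. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $\exp(-x^2/2)$; for the norm in $\mathbb R^n$ the mean lies in $[\sqrt n-1,\sqrt n]$. Also, for closed convex $D$,
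\begin{equation}\label{pyth}
\|x-\Pi_Dy\|^2\le\|y-x\|^2-\|y-\Pi_Dy\|^2\qquad(x\in D).
\end{equation}

For $\omega>0$ put
\[
a_\omega=\omega/\sigma_\omega,\qquad e_\omega=(\sigma\epsilon+\omega g)/\sigma_\omega,\qquad\zeta_\omega=g-a_\omega e_\omega .
\]
Then $Y_\omega=\mu+\sigma_\omega e_\omega$ and $e_\omega\sim N(0,I_n)$. The vector $\zeta_\omega\sim N(0,(1-a_\omega^2)I_n)$ is independent of $Y_\omega$. Let $\Omega$ be the set of powers of two in $[\sigma/n,n\sigma]$, so $|\Omega|\le2n$. Beyond this range,
\begin{equation}\label{large}
\max\{\|e_\omega-g\|,\|\zeta_\omega\|\}\le(\|\epsilon\|+\|g\|)/n\qquad(\omega>n\sigma).
\end{equation}
The assumption $\delta\le\eta/2$ implies $L\ge1$ and $\eta\sqrt n\ge20$.

\begin{proof}[Proof of Lemma \ref{tangent}]
The inequality of arithmetic and geometric means gives $P(\beta)\le h_q(\beta)/(2\sqrt q)$, with equality at $q=\|\beta\|_1/\|\beta\|$. A non-zero local minimizer of (\ref{ped}) is thus a local minimizer of the convex majorant with this $q$. Hence it is a global minimizer of the majorant, and its fit is on the path. The zero fit is on every path.

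For the last claim let $\beta\ne0$. Optimality gives $v$ with $\|v\|\le1$ such that $X^Tv/\lambda-q\beta/\|\beta\|$ is a subgradient of $\|\cdot\|_1$ at $\beta$. So $\lambda q\beta_j/\|\beta\|$ is the soft threshold of $X_j^Tv$ at level $\lambda$. Soft thresholding is $1$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Proposition \ref{fail}]
Take $\sigma=1$ and $z=X^TY$. Almost surely $r=\|Y-X\tilde\beta\|>0$. Since $x\le r/2+x^2/(2r)$, with equality at $x=r$, the vector $\tilde\beta$ also minimizes $\frac12\|z-\beta\|^2+\Lambda P(\beta)$, where $\Lambda=\lambda r$.

Suppose that $\|\tilde\beta-\beta^*\|\le p^{1/4}/5$. Then $\tilde\beta_1/\|\tilde\beta\|\ge2/3$. With $q=\|\tilde\beta\|_1/\|\tilde\beta\|$, stationarity in the first coordinate gives
\[
z_1-\tilde\beta_1=\frac\Lambda2\Bigl(q^{-1/2}+q^{1/2}\frac{\tilde\beta_1}{\|\tilde\beta\|}\Bigr)\ge\Lambda\sqrt{2/3}\ge\frac\Lambda2 .
\]
Thus $\Lambda\le\{2/5+o_p(1)\}p^{1/4}$. Comparison with $\beta=z$ gives
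\[
\tfrac12\|z-\tilde\beta\|^2\le\Lambda P(z)\le\Lambda p^{1/4}\|z\| .
\]
The left side is $\{1/2+o_p(1)\}p$ and the right side is at most $\{2/5+o_p(1)\}p$, uniformly in $\lambda$. This is impossible with probability tending to one.
\end{proof}

\begin{proof}[Proof of Lemma \ref{width}]
If $h_q(\beta^*+u)\le h_q(\beta^*)$, the triangle inequality gives $\|u_{S^c}\|_1\le\|u_S\|_1+q\|u\|$. This proves the first claim.

For any norm, the path point with $t=h(\beta^*)$ is $\mu+Xu$, where $u$ is in the descent cone and $\|Xu\|^2\le\sigma\ip{\epsilon}{Xu}$. Therefore
\begin{equation}\label{W}
\cE_{\{h\}}\le\sigma W,\qquad W=\sup\{\ip{\epsilon}{Xu}:u\text{ in the descent cone},\ \|Xu\|\le1\}.
\end{equation}
As $W$ is $1$-Lipschitz in $\epsilon$, it is enough to show $EW\le B$. We use Maurey's sampling argument, as in \citet{B19}.

Let $Q$ project onto the span of the given subspace and the columns in $S$. The columns of $\bar X=(I_n-Q)X$ have length at most $\theta$ and vanish on $S$. There are at most $\binom{2p+k-1}{k}\le(3ep/k)^k$ sums $x$ of $k$ signed columns of $\bar X$. Let $Z\ge0$ be the least number with $\ip{\epsilon}{x}\le Z\|x\|$ for all of them. Then $EZ\le\{2k\log(3ep/k)\}^{1/2}$.

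Given $u$ with $u_{S^c}\ne0$, draw $j_1,\dots,j_k\in S^c$ independently, with probabilities proportional to $|u_j|$. The vector $V=k^{-1}\|u_{S^c}\|_1\sum_i\sgn(u_{j_i})\bar X_{j_i}$ has mean $\bar Xu$, and its mean squared length is at most $\|Xu\|^2+\theta^2\|u_{S^c}\|_1^2/k$. Averaging $\ip{\epsilon}{V}\le Z\|V\|$ gives
\[
\ip{\epsilon}{Xu}\le\|Q\epsilon\|\|Xu\|+Z\bigl(\|Xu\|+\theta\|u_{S^c}\|_1/\sqrt k\bigr),
\]
which also holds when $u_{S^c}=0$. Now use $\|u_{S^c}\|_1\le(\sqrt s+q)\|Xu\|/\kappa$ and $E\|Q\epsilon\|\le\sqrt{s+d}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{pilots}]
Let $\Phi(x)$ be the distance from $\mu$ to the union of the paths of $\mu+x$. Then $\cE_\cH=\Phi(\sigma\epsilon)$. Since projections are contractions, $\Phi$ is $1$-Lipschitz and $\Phi(x)\le\|x\|$. We claim that
\begin{equation}\label{scale}
\Phi(cx)\le c\,\Phi(x)\qquad(c>1).
\end{equation}
By duality, the path of $y$ for a norm with dual $h^\circ$ is $\{y-\Pi_{C_\nu}y:\nu\ge0\}$, where $C_\nu=\{v:h^\circ(X^Tv)\le\nu\}$. Put $D=C_\nu-x$. The error for data $\mu+x$ and parameter $\nu$ is $\|\Pi_D\mu\|$. For data $\mu+cx$ and parameter $c\nu$ it is $c\|\Pi_D(\mu/c)\|$. These two projections minimize $\|v\|^2-2\ip v\mu$ and $c\|v\|^2-2\ip v\mu$ over $D$. Adding the two optimality inequalities gives the familiar monotonicity $\|\Pi_D(\mu/c)\|\le\|\Pi_D\mu\|$, and (\ref{scale}) follows.

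With probability at least $1-\alpha$, each $x$ among $\epsilon$, $g$ and $e_\omega$, $\omega\in\Omega$, has $\|x\|\le\sqrt n+b/2$ and $|\Phi(\sigma x)-E\Phi(\sigma\epsilon)|\le\sigma b/2$. By (\ref{large}), every power of two $\omega\ge\eta\sigma/4$ then has
\[
\|e_\omega\|\le2\sqrt n,\qquad\Phi(\sigma e_\omega)\le\cE_\cH+\sigma(b+1).
\]
Let $F^*$ be the point nearest to $\mu$ on the paths of $Y_\omega$. Since $\sigma_\omega\le5\omega/\eta$, we have $\|Y_\omega-F^*\|\le2\sigma_\omega\|e_\omega\|\le n\omega$. Take the least $k\ge1$ with $\|Y_\omega-F^*\|^2\le k\omega^2$. By (\ref{pyth}), the $k$th pilot on the same path is within $\omega$ of $F^*$. With (\ref{scale}) this gives $\cE\le\cE_\cH+\sigma(b+2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{The event.} For each $\omega$, let $\mathcal V_\omega$ consist of the vectors $v_i$, the unit vectors along the non-zero differences $F_i-F_j$, and the vectors $w_k$ that Step 3 would compute with each $F_i$ in place of $F$. All are functions of $Y_\omega$, so they are independent of $\zeta_\omega$.

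For $j=1,\dots,n$ let $t_j^*$ be the least $t\ge0$ with $\dist(\mu,K_t)\le j\sigma$. When $t_j^*>0$, write $\mu-\Pi_{K_{t_j^*}}\mu=j\sigma w_j^*$. The unit vectors $w_j^*$ are not random.

We require, for all $\omega\in\Omega$,
\begin{gather}
\bigl|\|e_\omega\|-\sqrt n\bigr|\le b/2,\qquad|\ip{\zeta_\omega}{v}|\le b/2\quad(v\in\mathcal V_\omega),\label{G1}\\
|\ip{e_\omega}{w_j^*}|\le b/2\quad\text{whenever }t_j^*>0.\label{G2}
\end{gather}
We also require that $\|\epsilon\|$ and $\|g\|$ be within $b/2-1$ of $\sqrt n$, and that $\|Y\|\ge\sigma\sqrt n/2$. These are at most $13n^2M^2$ conditions. Each fails with probability at most $2\exp\{-(b/2-2)^2/2\}\le2\exp(-4L)$, where for $\|Y\|$ we use Anderson's inequality. So all hold with probability at least $1-\alpha$. By (\ref{large}), the bounds (\ref{G1}) then also hold for $\omega>n\sigma$. We work on this event.

\emph{Part (i).} Let $\phi_i$ be the angle between $v_i$ and $e_\omega$, taken as $\pi/2$ if $v_i=0$. From (\ref{G1}), for every power of two $\omega\ge\sigma/n$,
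\begin{equation}\label{cos}
\bigl|\ip g{v_i}/\sqrt n-a_\omega\cos\phi_i\bigr|\le\delta .
\end{equation}
Thus $c(\omega)\le a_\omega+\delta$, which is at most $\eta$ for the power of two in $[\eta\sigma/4,\eta\sigma/2)$. Step 1 starts at or above $\sigma/2$, so it ends at some $\omega\ge\eta\sigma/4$. Fix this $\omega$ and write $a,e,\zeta$ for $a_\omega,e_\omega,\zeta_\omega$.

We may assume $\hat\beta\ne0$. Then $0<c(\omega)-\delta\le a$, so $\hat\sigma\ge\sigma_\omega$. Define
\[
\mu'=Y_\omega-(\hat\sigma^2/\sigma_\omega)e .
\]
Since $\mu=Y_\omega-\sigma_\omega e$, the point $\mu$ lies on the segment from $\mu'$ to $Y_\omega$. Also $Y'=\mu'-(\hat\sigma^2/\omega)\zeta$, so
\begin{equation}\label{hold}
|\ip v{Y'-\mu'}|\le T/2\qquad(v\in\mathcal V_\omega).
\end{equation}
When $t_k>0$, the fact that $k\omega w_k$ is the shortest vector in the convex set $I-K_{t_k}$ gives
\begin{equation}\label{sep}
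\ip{w_k}{y}\ge H_k+k\omega\qquad(y\in I).
\end{equation}
Take $k=\hat k$, for which $t_k>0$. Acceptance and (\ref{hold}) give $\ip{w_k}{\mu'}>H_k$, and (\ref{sep}) gives $\ip{w_k}{Y_\omega}>H_k$. Hence $\ip{w_k}\mu>H_k$ and $\mu\notin K_{\hat t}$. It follows that $h(\beta^*)>\hat t\ge h(\hat\beta)$.

\emph{Part (ii): the scale and the pilot.} The first inequality in (\ref{bound}) follows from (i). Put $\varrho=\cE/(\sigma\sqrt n)\le\rho$ and $\Delta=\delta/\eta$. Implied constants depend only on $\rho$, and by the choice of $C$ we may take $\Delta$ as small as needed in terms of $\rho$. Note that $\sigma\sqrt n\,\Delta=O(R)$ and $R=O(\sigma\sqrt n)$.

Let $F^\circ$ be the pilot nearest to $\mu$, with angle $\phi^\circ$. Its residual is within $\sigma_\omega\sqrt n\varrho$ of $\sigma_\omega e$. So $\phi^\circ$ is acute and $\sin\phi^\circ\le\varrho+\delta$, whence
\[
\cos\phi^\circ\ge\sqrt{1-\varrho^2}-O(\delta)\ge\tfrac34\sqrt{1-\rho^2}.
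\]
By (\ref{cos}) and the stopping rule, $a\cos\phi^\circ\le\eta+\delta$. Therefore $a\le2\eta/\sqrt{1-\rho^2}\le1/2$. Since $\sigma_\omega=\sigma/\sqrt{1-a^2}$ and $\omega\ge\eta\sigma/4$, we obtain
\[
\sigma_\omega=\{1+O(\eta^2)\}\sigma,\qquad a\ge\eta/5,\qquad\omega=O(\eta\sigma),\qquad\omega\in\Omega .
\]
Using (\ref{cos}) again, $\{c(\omega)-\delta\}/a\ge\cos\phi^\circ-10\Delta>0$. So $\hat\sigma$ and $\mu'$ are defined, (\ref{hold}) holds, and
\[
1\le\hat\sigma^2/\sigma_\omega^2\le1+O(\varrho^2+\Delta).
\]
Consequently $\|\mu'-\mu\|$, $T$ and $\omega$ are all $O(R)$, and $\|F^\circ-\mu'\|\le\cE+O(R)$.

Write $D=\|F-\mu'\|$. Expanding $\|F-Y'\|^2\le\|F^\circ-Y'\|^2$ and using (\ref{hold}) gives
\[
D^2-\|F^\circ-\mu'\|^2\le T\|F-F^\circ\|\le T(D+\|F^\circ-\mu'\|).
\]
Thus $D\le\|F^\circ-\mu'\|+T$, and
\begin{equation}\label{Ferr}
\max\{D,\|F-\mu\|\}\le\cE+O(R).
\end{equation}

\emph{Part (ii): the test.} If $t_k>0$, then (\ref{hold}) and (\ref{sep}) with $y=F$ give
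\[
\ip{w_k}{Y'}\ge H_k+k\omega-D-T/2 .
\]
So every $k\le n$ with $k\omega\ge D+2T$ is accepted. Such an index exists for small $\Delta$, because $D+2T=O(\sigma\sqrt n)$ and $n\omega\ge\sigma\sqrt n\,b/(4\Delta)$. Hence
\begin{equation}\label{khat}
\hat k\omega\le D+2T+\omega\le\cE+O(R).
\end{equation}
There are $\xi\in[0,1]$ and $x\in K_{\hat t}$ with $\|(1-\xi)F+\xi Y_\omega-x\|\le\hat k\omega$. Replacing $F$ by $\mu$, we get
\begin{equation}\label{near}
\|\mu+\xi\sigma_\omega e-x\|\le D',\qquad D'=\hat k\omega+\|F-\mu\|\le2\cE+O(R).
\end{equation}
Let $j$ be the least integer with $j\sigma>D'+\sigma_\omega b/2$. Then $j=O(\sqrt n)$, so $j\le n$ because $n\ge\Delta^{-2}$. Suppose that $\dist(\mu,K_{\hat t})>j\sigma$. Then $t_j^*>\hat t$, so $x\in K_{t_j^*}$, and (\ref{G2}) gives
\[
\ip{w_j^*}{\mu+\xi\sigma_\omega e-x}\ge j\sigma-\sigma_\omega b/2>D' .
\]
This contradicts (\ref{near}). Therefore $\dist(\mu,K_{\hat t})\le j\sigma\le2\cE+O(R)$. As projection is a contraction,
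\[
\|X\hat\beta-\mu\|\le\|F-\mu\|+\dist(\mu,K_{\hat t})\le3\cE+O(R).
\]

\emph{Part (iii).} Now $F=\Pi_{K_t}Y_\omega$ for some $t$, and $t_k\le t$ for all $k$. Every $x\in K_t$ satisfies $\ip{Y_\omega-F}{F-x}\ge0$, so $F$ is the point of $I$ nearest to $x$. Write $m_k=\Pi_{K_{t_k}}F$. It follows that $\|F-m_k\|\le k\omega$, and that $F-m_k=k\omega w_k$ and $H_k=\ip{w_k}{m_k}$ when $t_k>0$.

If $\hat k=1$, the claim follows from (\ref{Ferr}). Otherwise $k=\hat k-1$ was rejected, so $t_k>0$ and $\ip{w_k}{\mu'-m_k}\le2T$ by (\ref{hold}). Then
\[
D^2\ge\|m_k-\mu'\|^2-4Tk\omega+k^2\omega^2\ge\|m_k-\mu'\|^2-4T^2,
\]
and so $\|m_k-\mu\|\le\cE+O(R)$. Finally $m_{\hat k}\in K_{t_k}$, so (\ref{pyth}) and (\ref{khat}) give
\[
\|X\hat\beta-m_k\|\le(2\hat k\omega^2)^{1/2}\le\eta^2\hat k\omega+\omega/\eta^2=O(R).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{corped}]
By Lemma \ref{tangent}, a PED fit is $m=\Pi_KY$, where $K=\{X\beta:h_q(\beta)\le t\}$ for some $q$ and $t$. Take a grid value $q'\le q\le(1+\gamma)q'$, and define $K'$ and $m'$ from $q'$ with the same $t$. Then $K\subset K'\subset(1+\gamma)K$, so
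\[
\|m-m'\|^2\le\ip{Y-m}{m'-m}\le\gamma\ip{Y-m}{m}\le\gamma\|Y\|^2 .
\]
Hence $\cE_\cH\le\cE_{PED}+\sqrt\gamma\|Y\|$. Apply Lemma \ref{pilots} and Theorem \ref{main} with $\rho=1/2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{rates}]
For (a), Lemmas \ref{width} and \ref{pilots} give $\cE\le\sigma(B+14\sqrt L)$. Apply Theorem \ref{main}(iii) with $\rho=1/2$.

For (b), let $Z(x)$ be the greatest length of the projection of $x$ onto the span of the columns in $J\cup S$, over $|J|=s$. The best fit of size $s$ is at least as near to $Y_\omega$ as $\mu$ is. Its error is therefore at most $2\sigma_\omega Z(e_\omega)$. As $Z$ is a seminorm, $\cE\le2\sigma\{Z(\epsilon)+Z(g)\}$. A union bound shows that, with probability at least $1-\alpha$, both $Z(\epsilon)$ and $Z(g)$ are at most $\sqrt{2s}+\{2s\log(ep/s)+2\log(2/\alpha)\}^{1/2}$. Apply Theorem \ref{main}(ii) with $\rho=1/2$.
\end{proof}

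\begin{proof}[Proof of Proposition \ref{equi}]
We have $\kappa\ge\tau$, and every column is within $\sqrt2\tau$ of the line through $X_1$. So $B\le C\sqrt{s\log(ep/s)}$, and Corollary \ref{rates}(a) gives the upper bound.

For the lower bound let $z$ have $s/2$ entries $1$, $s/2$ entries $-1$ and the rest zero. Take $\beta^*=Az$ with $A\ge\sigma\lambda_s\sqrt{ns}/\tau^2$. Put $u=\tilde\beta-\beta^*$ and $r=Y-X\tilde\beta$. We may assume $\|u\|<A/2$. Then near $\tilde\beta$ the penalty is linear in the direction $z$, with slope $\sum_{j\le s}\lambda_j$. Stationarity and $X^TXz=\tau^2z$ give
\[
s\lambda_s\|r\|\le\ip r{Xz}=\sigma\ip\epsilon{Xz}-\tau^2\ip uz .
\]
With probability $1/2$ we have $\ip\epsilon{Xz}\le0$. Since $X$ has rank $n/2$, we have $\|r\|\ge\sigma\sqrt n/2$ with probability tending to one. On both events $\tau^2\sqrt s\|u\|\ge s\lambda_s\sigma\sqrt n/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{gauss}]
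Condition on $\epsilon$ and rotate it to the first coordinate axis. Let $z^T$ be the first row of $\sqrt nX$ and $G$ the remaining rows. The inequality of \citet{G88} gives $E\inf_u\|Gu\|\ge\sqrt{n-2}-w$, over unit vectors $u$ in the descent cone. Put $x=\{2\log(3/\alpha)\}^{1/2}$. For large $n$, with probability at least $1-\alpha$, all such $u$ satisfy
\[
\ip zu\le w+x\le\sqrt n,\qquad\|Gu\|\ge\gamma\sqrt n/2,
\]
and $\|\epsilon\|\le\sqrt n+x$. Then $\kappa\ge\gamma/2$, and (\ref{W}) gives
\[
\cE_{\{h\}}\le\frac{\sigma(\sqrt n+x)(w+x)}{\{(w+x)^2+\gamma^2n/4\}^{1/2}} .
\]
This is at most $4\sigma(w+x)/\gamma$, and also at most $\sigma(\sqrt n+x)(1+\gamma^2/4)^{-1/2}$. Apply Lemma \ref{pilots} and Theorem \ref{main} conditionally on $X$, with a fixed $\rho$ strictly between $(1+\gamma^2/4)^{-1/2}$ and $1$.
\end{proof}

\end{document}
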